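\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\hZ}{\hat{\mathscr{Z}}}

\title{Control Barrier Functions for Sampled-Data Mechanical Systems: A Proof by First Exit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shaw Cortez, Oetomo, Manzie, and Choong showed that constraints of relative degree two can be enforced under zero-order hold and small disturbances by adding margins to a control barrier function condition. This paper gives a short, self-contained proof of their theorem. The proof shows that the margin-tightened constraint set is itself invariant, and it examines only one instant, the first time at which the state could leave that set. It uses no Gronwall estimate, reachable set, comparison lemma, or invariance theorem. The tightened set and the input set are assumed compact, the barrier functions continuously differentiable, and the barrier condition satisfied at each sample. Two explicit inequalities between the margins, the sampling period, and the disturbance bound then suffice. The continuous-time theorem and the guarantee for the quadratic program controller, while it is feasible, follow as consequences.
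\end{abstract}

\section{Introduction}

A robot is driven by torques, but many of its safety requirements concern positions. Such constraints have relative degree two. The torques are also computed from sampled measurements and held until the next sample, and the model used to compute them is inexact. A safety guarantee must account for all of these features at once.

Zeroing control barrier functions express safety as an affine inequality on the input \cite{Ames,Xu}. Shaw Cortez, Oetomo, Manzie, and Choong \cite{SC} adapted them to this setting and applied them to grasping. Their central result, \cite[Thm.~2]{SC}, states that margins in the barrier functions and in the sampled inequality keep the state safe between samples, despite a disturbance. Its proof has two stages. First, an exponential estimate on the distance between solutions extends the inequality over a whole sampling interval. Then a class-$\mathcal K$ function is split to absorb the disturbance, and Nagumo's theorem is applied for each interval, each constraint, and each of the two levels of the barrier.

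The simplest subsequent proofs known to the author are those of Breeden, Garg, and Panagou \cite{BGP}, for one undisturbed constraint of relative degree one. In their Theorem~1, a bound of the form speed times time replaces the exponential estimate. The constants are taken over reachable sets, and invariance is deduced from a cited theorem. Their Theorem~3 obtains a smaller margin by Taylor expansion, but requires a linear class-$\mathcal K$ function with slope at most the sampling frequency.

More general treatments retain the two stages. Usevitch and Panagou \cite{UP} keep the exponential estimate, include the disturbance in the sampling margin, and allow high relative degree. Oruganti, Naghizadeh, and Ahmed \cite{ONA} add measurement errors and appeal to continuous-time barrier theorems. The second stage needs care of its own, as explained in \cite{KAC,Tan}. At higher relative degree it is usually carried out one level at a time; see \cite{ATJ} for a recent example.

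The contribution of this paper is a proof of the full theorem that needs neither the interval-wide barrier inequality nor the second stage. The idea is to prove a stronger conclusion: the state never leaves the \emph{tightened} set. Up to a first exit from that set, the trajectory lies in the very set that is assumed compact, so all constants can be taken there. At the exit time, the margins already present in \cite{SC} give every active constraint a strictly positive derivative. Hence there is no exit. All intervals, constraints, and levels are handled at that one instant, and the only property of the class-$\mathcal K$ functions used there is that they vanish at zero.

The individual ingredients are known. The first-exit argument for strict differential inequalities is classical \cite{Walter}; see \cite{GS} for its formulation as real induction. The speed bound is the one in \cite[Lemma~3]{BGP}. Charging the disturbance to the sampling margin appears in \cite{UP}. Barrier inequalities with constant slack, and the shift of a barrier used in Section~\ref{sec:cont}, appear in \cite{Taylor,BOA}. What is offered here is their combination into one short proof, not a new controller.

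\subsection*{Notation}

Norms are Euclidean, and $\|d\|_\infty$ is the supremum of $\|d\|$. Lie derivatives are written $L_fh$ and $L_gh$. A dot denotes the right derivative in time. An extended class-$\mathcal K$ function is a continuous, strictly increasing map $\R\to\R$ that vanishes at zero. The index $j$ ranges over $1,\dots,l$. Results of \cite{SC} are numbered as in its arXiv version.

\section{Zeroing Control Barrier Functions Under Sampling and Disturbances}

\subsection{Barrier Functions of Relative Degree Two}

The system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+d,\qquad x\in\R^p,\quad u\in U,
\end{equation}
where $f$ and $g$ are locally Lipschitz and $U\subset\R^m$ is compact. The disturbance $d=d(t,x)$ is continuous and locally Lipschitz in $x$. For a sampling period $T>0$, write $x_k=x(kT)$. The input equals $u_k$ on $[kT,(k+1)T)$.

The value $T=0$ stands for a locally Lipschitz feedback $u=\kappa(x)$. Every instant is then a sampling instant, and $x_k,u_k$ denote the current state and input. In both cases the Picard--Lindel\"of theorem \cite[Thm.~3.1]{Khalil} gives a unique solution for a short time to the right of any instant.

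Let $h_j$ be $C^1$ functions on an open set $\sD\subset\R^p$, with $L_gh_j\equiv0$. Fix extended class-$\mathcal K$ functions $\alpha_1,\alpha_2$ and margins $\delta_j,\beta_j\ge0$. Following \cite{SC}, define
\begin{equation}\label{eq:def}
\hat h_j=h_j-\delta_j,\qquad
\hat B_j=L_fh_j+\alpha_1(\hat h_j)-\beta_j .
\end{equation}
As in \cite{SC}, each $\hat B_j$ is taken to be $C^1$. The constraint sets and their tightened versions are
\begin{align*}
\sC&=\{h_j\ge0\ \forall j\}, & \sB&=\{\hat B_j+\beta_j\ge0\ \forall j\},\\
\hat\sC&=\{\hat h_j\ge0\ \forall j\}, & \hat\sB&=\{\hat B_j\ge0\ \forall j\},
\end{align*}
all taken in $\sD$. Put $\hZ=\hat\sB\cap\hat\sC$, so that $\hZ\subset\sB\cap\sC$. With
\[
\Phi_j(x,u)=L_f\hat B_j(x)+L_g\hat B_j(x)u+\alpha_2(\hat B_j(x)),
\]
the inputs admissible for a sampling margin $\nu$ are
\begin{equation}\label{eq:S}
\sS_\nu(x)=\{u\in U:\ \Phi_j(x,u)\ge\nu\ \forall j\}.
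\end{equation}

In this notation, \cite[Thm.~2]{SC} asserts the following. Given $T>0$ and $N\in\mathbb Z_{>0}$, there are an extended class-$\mathcal K$ function $\nu$ and numbers $\theta,\beta_j,\delta_j\ge0$ such that $x(0)\in\hZ$, $\|d\|_\infty\le\theta$, and $u_k\in\sS_{\nu(T)}(x_k)$ imply $x(t)\in\sB\cap\sC$ on $[0,NT)$. It assumes controllability, $h_j\in C^3$, $\alpha_1\in C^2$, a locally Lipschitz $\alpha_2$, and that $\hat\sB$ and $\hat\sC$ are compact and intersect. Only the following consequence of those hypotheses is needed.

\begin{assumption}\label{as}
The set $\hZ$ is nonempty and compact.
\end{assumption}

Let $M$ bound $\|f(x)+g(x)u\|$ on $\hZ\times U$, and let $c$ bound all $\|\nabla\hat h_j\|$ and $\|\nabla\hat B_j\|$ on $\hZ$. By uniform continuity, there is a continuous, nondecreasing $\sigma$ with $\sigma(0)=0$ such that
\begin{equation}\label{eq:mod}
|\Phi_j(y,u)-\Phi_j(z,u)|\le\sigma(\|y-z\|)
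\end{equation}
for all $y,z\in\hZ$, $u\in U$, and $j$.\footnote{Let $\omega(r)$ be the supremum of the left side of \eqref{eq:mod} over $j$, $u$, and $\|y-z\|\le r$. It is bounded and nondecreasing, and tends to $0$ with $r$. Take $\sigma(r)=\int_1^2\omega(rs)\,ds$. This is nondecreasing, lies between $\omega(r)$ and $\omega(2r)$, and for $r>0$ equals the continuous function $r^{-1}\int_r^{2r}\omega$.} If the $\Phi_j$ are $L$-Lipschitz in $x$ on $\hZ\times U$, one can take $\sigma(r)=Lr$.

\subsection{Invariance for Sampled-Data Systems}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, let $T\ge0$ and $t_f\in(0,\infty]$, and let $\theta,\nu\ge0$ satisfy
\begin{equation}\label{eq:margins}
\min_j\beta_j>c\theta,\qquad
\nu>c\theta+\sigma\big((M+\theta)T\big).
\end{equation}
Suppose that $x(0)\in\hZ$, that $\|d\|_\infty\le\theta$, and that $u_k\in\sS_\nu(x_k)$ at every sample $x_k\in\hZ$ taken before $t_f$. Then the solution of \eqref{eq:sys} exists on $[0,t_f)$ and stays in $\hZ\subset\sB\cap\sC$.
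\end{theorem}

\begin{proof}
Let $\tau$ be the supremum of the times $t<t_f$ such that the solution exists and lies in $\hZ$ on $[0,t]$. Suppose that $\tau<t_f$. Before $\tau$ the speed is at most $M+\theta$, so the solution extends to $\tau$, and $x(\tau)\in\hZ$ by compactness.

Let $x_k$ be the latest sample taken at or before $\tau$. Then $x_k\in\hZ$ and $\|x(\tau)-x_k\|\le(M+\theta)T$. By \eqref{eq:S}--\eqref{eq:margins},
\[
\Phi_j(x(\tau),u_k)\ge\nu-\sigma\big((M+\theta)T\big)>c\theta .
\]
The solution continues in $\sD$ for a short time after $\tau$. At $t=\tau$, the definitions of $\hat B_j$ and $\Phi_j$ give
\begin{align}
\dot{\hat h}_j+\alpha_1(\hat h_j)
 &=\hat B_j+\beta_j+\nabla\hat h_j\cdot d>0,\label{eq:h}\\
\dot{\hat B}_j+\alpha_2(\hat B_j)
 &=\Phi_j(x,u_k)+\nabla\hat B_j\cdot d>0,\label{eq:B}
\end{align}
because $\hat B_j\ge0$ and each disturbance term is at least $-c\theta$.

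Since $\alpha_1(0)=\alpha_2(0)=0$, each of the $2l$ functions $\hat h_j,\hat B_j$ is either positive at $\tau$, or zero with a positive right derivative. All of them are therefore positive just after $\tau$. This contradicts the definition of $\tau$.
\end{proof}

To obtain \cite[Thm.~2]{SC}, take any margins $\delta_j\ge0$ and $\beta_j>0$ for which Assumption~\ref{as} holds, and set $t_f=NT$ and
\begin{equation}\label{eq:nu}
\nu(T)=T+\sigma(MT).
\end{equation}
The odd extension of \eqref{eq:nu} is an extended class-$\mathcal K$ function. For each $T>0$, the strict inequalities \eqref{eq:margins} hold at $\theta=0$, and so by continuity for some $\theta>0$. Neither $\nu$ nor $\theta$ depends on $N$, on $x(0)$, or on the control sequence.

\begin{remark}[Size of the margins]
The conclusion is not obtained by inflating $\nu$. In the Lipschitz case every $\nu>LMT$ tolerates some $\theta>0$. This includes the margin of \cite{SC}, which has the form $LM(e^{bT}-1)/b$ with $L,M,b>0$, when its constants are valid on $\hZ\times U$. Nor must $\theta$ be small: any bound that satisfies \eqref{eq:margins} is allowed.
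\end{remark}

\begin{remark}[Zero margins]
The statement in \cite{SC} also permits $\theta=0$ and $\beta_j=0$. If $\theta=0$, the first inequality in \eqref{eq:margins} can be dropped. Indeed, \eqref{eq:B} still gives $\hat B_j\ge0$ on a short interval $[\tau,\tau+\epsilon]$ on which $x$ is $C^1$. There $\dot{\hat h}_j\ge-\alpha_1(\hat h_j)$. A negative minimum of $\hat h_j$ on this interval would occur after $\tau$ and have a nonpositive derivative, which the inequality forbids. Thus every choice of nonnegative margins satisfying Assumption~\ref{as} is covered.
\end{remark}

\begin{remark}[The input bound]
The margin $\nu$ depends on $U$, just as the margin constructed in \cite{SC} depends on the input bound $c_4$ used there. For given $\beta_j,\delta_j$ this is unavoidable. Take $\dot x=(1-ux_2,\,ux_1)$, $h=1-\|x\|^2$, $\alpha_1=\alpha_2=\mathrm{id}$, $\delta=0$, and $\beta=1/2$. Then
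\[
\hat B+\beta=2-(x_1+1)^2-x_2^2,\qquad L_g\hat B=2x_2 .
\]
Whatever $\nu$ is, every sufficiently large $u$ satisfies $\Phi\ge\nu$ at $(0,1/2)\in\hZ$. Such an input rotates the state about $(0,1/u)$. Within time $2\pi/u$ the state reaches $(1/2-1/u,\,1/u)$, which is outside $\sB$ for large $u$.
\end{remark}

The controller of \cite{SC} uses a box $U$ and selects the admissible input nearest to a nominal one:
\begin{equation}\label{eq:qp}
u_k^*=\operatorname*{argmin}_{u\in\sS_\nu(x_k)}\|u-u_{\mathrm{nom},k}\|^2 .
\end{equation}
The next result is \cite[Thm.~3]{SC}, with the feasibility it requires made explicit.

\begin{corollary}\label{co:qp}
Let $U$ be a box and $T>0$. Suppose that Assumption~\ref{as} and \eqref{eq:margins} hold, $x(0)\in\hZ$, and $\|d\|_\infty\le\theta$. Then \eqref{eq:qp} keeps the state in $\hZ$ up to the first sample at which it is infeasible. If $\sS_\nu(x)\ne\emptyset$ for all $x\in\hZ$, it does so for all time.
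\end{corollary}

\begin{proof}
A nonempty $\sS_\nu(x_k)$ is compact and convex, so $u_k^*$ exists and is unique. Apply Theorem~\ref{th:main} with $t_f$ the first infeasible sampling instant, or $t_f=\infty$ if there is none. If $t_f$ is finite, then $x(t_f)\in\hZ$ by compactness, which gives the last claim.
\end{proof}

\subsection{Continuous Time and Uniform Robustness}\label{sec:cont}

With the choice \eqref{eq:nu}, the tolerated disturbance may shrink with $T$. If the state is allowed to use part of the gap between $\hat\sB$ and $\sB$, one bound $\theta$ serves for all $T$.

\begin{theorem}\label{th:unif}
Let Assumption~\ref{as} hold with all $\beta_j>0$. There are $\theta>0$ and an extended class-$\mathcal K$ function $\nu$ with the following property for every $T\ge0$ and $t_f\in(0,\infty]$. If $x(0)\in\hZ$, $\|d\|_\infty\le\theta$, and $u_k\in\sS_{\nu(T)}(x_k)$ at every sample $x_k\in\sD$ taken before $t_f$, then the solution exists on $[0,t_f)$ and stays in $\sB\cap\hat\sC\subset\sB\cap\sC$.
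\end{theorem}

\begin{proof}
Choose a bounded open set $O\supset\hZ$ with $\bar O\subset\sD$. The continuous function $\min_j\min\{\hat h_j,\hat B_j\}$ is negative on the compact set $\partial O$. It is therefore below $-\rho$ there, for some $\rho\in(0,\min_j\beta_j)$. Hence
\[
\hZ'=\{x\in O:\ \hat h_j\ge0,\ \hat B_j+\rho\ge0\ \forall j\}
\]
is compact, and $\hZ\subset\hZ'\subset\sB\cap\hat\sC$.

Put $\eta=-\alpha_2(-\rho)>0$. Replace $\sD$ by $O$, $\beta_j$ by $\beta_j-\rho$, and $\alpha_2$ by $s\mapsto\alpha_2(s-\rho)+\eta$. This changes $\hZ$ to $\hZ'$ and $\Phi_j$ to $\Phi_j+\eta$. Let $M,c,\sigma$ refer to the new data. Choose $\theta>0$ with $c\theta<\min_j\{\eta,\beta_j-\rho\}$, and let $\nu(T)=T+\sigma((M+\theta)T)$, extended oddly. For the new data the inputs are admissible with margin $\nu(T)+\eta$, and \eqref{eq:margins} holds with that margin. Theorem~\ref{th:main} keeps the state in $\hZ'$.
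\end{proof}

Since $\nu(0)=0$, the case $T=0$ is the continuous-time result \cite[Thm.~1]{SC}. For a given feedback $\kappa$, no input bound has to be assumed in this case, because the proof can use $\kappa(\bar O)$ in place of $U$.

\begin{remark}[Choosing both margins from $\theta$]
In \cite{SC}, the margins $\delta_j$ and $\beta_j$ are chosen to absorb the disturbance, and $\nu$ absorbs only the sampling error. The first-exit proof also gives this allocation. Suppose that $\sB\cap\sC$ is compact, take $M,c,\sigma$ on that set, and require admissible inputs at its samples. If $\nu\ge\sigma((M+\theta)T)$, then $\Phi_j\ge0$ at a first exit from $\sB\cap\sC$. The identities in \eqref{eq:h} and \eqref{eq:B} show that the active constraints have derivatives at least
\[
-\alpha_1(-\delta_j)-c\theta\quad\text{and}\quad-\alpha_2(-\beta_j)-c\theta,
\]
respectively. Thus $\sB\cap\sC$ is invariant whenever these numbers are all positive.
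\end{remark}

\section{Application to Grasp Constraints}

In the grasping problem of \cite{SC}, the joint limits and fingertip boundaries are constraints of the form $h_j\ge0$. The no-slip condition involves the input directly. It consists of finitely many inequalities $\Psi_i(x,u)+e_i>0$. Here $\Psi_i$ is a face of the friction pyramid evaluated at the estimated contact force, and $e_i$ is the estimation error. The speed bound covers these inequalities as well.

\begin{corollary}
In the setting of Theorem~\ref{th:main}, let the $\Psi_i$ be continuous on $\hZ\times U$, with $\sigma$ chosen so that \eqref{eq:mod} also holds for them, and let $|e_i(t)|\le\bar e$. If
\[
\Psi_i(x_k,u_k)\ge\varepsilon>\bar e+\sigma\big((M+\theta)T\big)
\]
at every sample before $t_f$, then $\Psi_i(x(t),u(t))+e_i(t)>0$ on $[0,t_f)$.
\end{corollary}

\begin{proof}
The state stays in $\hZ$, so it is within $(M+\theta)T$ of the latest sample. Hence $\Psi_i(x(t),u_k)\ge\varepsilon-\sigma((M+\theta)T)>\bar e$.
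\end{proof}

This gives the conclusion of the grasping result \cite[Thm.~4]{SC}, provided that the hand-object model has the form \eqref{eq:sys}, Assumption~\ref{as} and \eqref{eq:margins} hold, and the program is feasible. The mechanical model itself is not rederived here.

\section{A Worked Example}

The hypotheses can be met with bounded actuation and a disturbance in every coordinate. Consider
\[
\dot x_1=x_2+d_1,\qquad\dot x_2=u+d_2,\qquad|u|\le2,
\]
with $h_\pm=1\mp x_1$, $\alpha_1=\alpha_2=\mathrm{id}$, $\delta_\pm=0$, and $\beta_\pm=\nu=0.1$. Then
\[
\hat B_\pm=0.9\mp(x_1+x_2),\qquad
\Phi_\pm=0.9\mp(x_1+2x_2+u).
\]
The set $\hZ=\{|x_1|\le1,\ |x_1+x_2|\le0.9\}$ is compact, although $\hat\sB$ and $\hat\sC$ are unbounded strips. On $\hZ$ one has $|x_2|\le1.9$, so $M=2.8$, $c=\sqrt2$, and $\sigma(r)=\sqrt5\,r$ are valid. For $T=0.003$ and $\theta=0.05$,
\[
c\theta+\sigma\big((M+\theta)T\big)<0.071+0.020<0.1,
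\]
so \eqref{eq:margins} holds.

An input is admissible when $|x_1+2x_2+u|\le0.8$. Such an input with $|u|\le2$ exists everywhere on $\hZ$, since $|x_1+2x_2|=|2(x_1+x_2)-x_1|\le2.8$. By Corollary~\ref{co:qp}, the controller \eqref{eq:qp} maintains $|x_1|\le1$ for all time, for every nominal control, every $x(0)\in\hZ$, and every disturbance with $\|d\|_\infty\le0.05$.

\section{Conclusion}

The sampled-data barrier theorem of \cite{SC} reduces to one speed bound and two derivative signs at a first exit time. For compact $\hZ$ and $U$, and inputs that satisfy the sampled barrier condition, the inequalities \eqref{eq:margins} make the tightened set invariant on any horizon. The existence of such inputs is a separate design question, as it is in \cite{SC}.

\end{document}
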